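# Minimax Regret Bounds for Reinforcement Learning with Trajectory Feedback and Adaptive Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL) with trajectory feedback, an episode reveals its states, its actions and its total reward, but no individual reward. Zhang et al. (2025) obtained regret $\tilde O(\sqrt{SAH^3K})$ in this model for $S$ states, $A$ actions, horizon $H$ and a large number $K$ of episodes. We ask whether this rate survives when the rewards stay fixed but the available actions change, and the environment chooses them in $m$ rounds after looking at earlier outcomes.

For a known transition kernel, we prove that the minimax regret is $\tilde\Theta(\sqrt{mSAH^3K})$, provided that $8m\le 2^{\sqrt{\log S}/4}$, $A\ge2$, $H\ge 9\log S$ and $K\ge S^3AH^4$. In this range it is nearly optimal to discard all data after every round. With unrestricted adaptivity, large $S$ and $K$, and $H\ge\log^2S$, the regret exceeds $\sqrt{SAH^3K}$ by a factor $2^{\Omega(\sqrt{\log S\log\min\{S,H\}})}/\log(SH)$. This rules out every bound of the form $\tilde O(\mathrm{poly}(H)\sqrt{SAK})$. With per-step rewards and a known kernel, regret $\tilde O(\sqrt{SAH^2K})$ is attainable for every $m$.

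## 1. Introduction

Trajectory feedback (Efroni et al., 2021) models tasks in which a whole episode can be evaluated but a single step cannot. For tabular Markov Decision Processes (MDPs), the first regret bounds in this model were at least linear in the number of states. Zhang et al. (2025) reduced the dependence to $\sqrt S$ and matched the minimax rate of standard RL. Their main idea is to build one confidence interval for each of the $(SA)^H$ trajectories, instead of one for each of the $A^{SH}$ policies.

These intervals require the regression design to be independent of the reward noise. An agent that controls all its actions can arrange this by working in batches. In applications, however, another party often decides which actions are allowed. A hospital committee may periodically review patient outcomes and revise the list of approved treatments. The effect of each treatment is unchanged, but the experiments that can be run next now depend on past noise.

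With per-step rewards this is harmless, because each mean is estimated from its own samples. We show that with trajectory feedback it changes the dependence on $S$, for every algorithm.

**Our contribution.** Divide the $K$ episodes into $m$ rounds. At the start of a round, the environment sees the past and fixes the available actions for each episode of that round. Regret is measured against the best available policy. Thus $m=1$ is an oblivious environment and $m=K$ is a fully adaptive one.

**Theorem 1.1** (Informal version of Theorem 5.5 and Corollary 5.6). *Suppose that the transition kernel is known, $A\ge2$ and $K\ge S^3AH^4$.*

1. *If $8m\le2^{\sqrt{\log S}/4}$ and $H\ge9\log S$, the minimax regret with trajectory feedback is $\tilde\Theta(\sqrt{mSAH^3K})$.*
2. *If $S$ is large enough and $H\ge\log^2S$, the minimax regret against a fully adaptive environment is at least*
$$\frac{2^{0.001\sqrt{\log S\,\log\min\{S,H\}}}}{\log(SH)}\cdot\sqrt{SAH^3K}.$$

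The hard instances have deterministic transitions and independent Bernoulli rewards. The lower bounds therefore also hold for an unknown kernel.

Taking $A=2$, $H=\lceil\log^2S\rceil$ and $K=2S^3H^4$ shows that no algorithm guarantees regret $\sqrt{SAK}\,(H\log(SAHK))^C$, whatever the constant $C$. Taking $H=S$ gives a gap that is polynomial in $S$. The table compares the feedback models for a known kernel.

| Action sets | Per-step feedback | Trajectory feedback |
|---|---|---|
| Oblivious | $\tilde O(\sqrt{SAH^2K})$ | $\tilde O(\sqrt{SAH^3K})$ |
| $m$ rounds, in the range above | $\tilde O(\sqrt{SAH^2K})$ | $\tilde\Theta(\sqrt{mSAH^3K})$ |
| Fully adaptive | $\tilde O(\sqrt{SAH^2K})$ | not $\tilde O(\mathrm{poly}(H)\sqrt{SAK})$ |

**Why old data can be useless.** All rounds share one reward function, so early returns carry faint evidence about which trajectories will be good later. An agent could combine this evidence across many trajectories. Our environment cancels it by withdrawing a small fraction of the options, selected according to the noise in their past returns.

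**Scope.** The theorem of Zhang et al. (2025) concerns fixed action sets and is not contradicted. Our upper bounds assume a known kernel, and the one for trajectory feedback is not computationally efficient. Constants are not optimized, and the lower bounds need very large $S$.

## 2. Related Work

**RL with trajectory feedback.** The model was introduced by Efroni et al. (2021). It has been extended to adversarial losses (Cohen et al., 2021; Lancewicki & Mansour, 2025), linear MDPs (Cassel et al., 2024) and segment feedback (Du et al., 2025). For fixed action sets, the $\sqrt S$ dependence obtained by Zhang et al. (2025) is attainable even with adversarial losses and unknown transitions (Levy et al., 2026). The earlier lower bounds that we know of for tabular MDPs with observed trajectories and sum feedback scale as $\sqrt S$.

**Linear bandits with changing action sets.** For oblivious sets of $N$ arms in dimension $d$, sample splitting gives regret $\sqrt{dK}$ up to factors polylogarithmic in $N$ and $K$ (Auer, 2002; Chu et al., 2011). Our upper bound combines that method with the trajectory intervals of Zhang et al. (2025). Fixed-design intervals are known to fail for adaptive covariates (Lattimore, 2023).

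The closest result to ours is by Jin (2026), who proves that adaptive menus of $d$ arms force regret $\Omega(d^{3/4}\sqrt K)$ for $K\ge d^2$. There the environment may offer arbitrary vectors in the unit ball. That theorem does not apply to tabular RL, where every feature vector is binary, has only $H$ nonzero entries, and is a path in a fixed network.

**Sleeping actions.** Changing availability has been studied in bandits (Kleinberg et al., 2010), combinatorial optimization (Neu & Valko, 2014) and MDPs (Boutilier et al., 2018). As in the stochastic-reward model of Kleinberg et al. (2010), our benchmark is the best available choice.

**Tools that we borrow.** Lemma 5.1 uses a greedy high-girth construction in the style of Erdős & Sachs (1963). It also uses the alternating "tree vectors" of Guruswami et al. (2022), who relate them to a construction of Alon. Routing uses the network of Beneš (1964). The bound for one hidden arm follows Auer et al. (2002), and placing independent tasks in series is standard (Cohen et al., 2017; Lancewicki & Mansour, 2025). Our availability rule uses rejection sampling to create selection bias (Heckman, 1979).

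## 3. Preliminaries

We write $[N]=\{1,\dots,N\}$, $\log$ for the binary logarithm and $\ln$ for the natural one. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(SAHK)$.

**Episodic RL with trajectory feedback.** The MDP has $S$ states, $A$ actions and horizon $H$. Its initial distribution and its step-dependent kernel are known, and we denote them together by $P$. Each triple $(s,a,h)$ has an unknown reward distribution on $[0,1]$ with mean $R_h(s,a)$.

Given the trajectory $\tau$, the rewards $r_1,\dots,r_H$ are independent. The agent observes $\tau$ and the *score* $Y=\sum_h r_h$. Let $\phi_\tau\in\{0,1\}^{SAH}$ indicate the triples visited by $\tau$. The value of a policy is $W^\pi=\mathbb E_\pi[\phi_\tau^\top R]$.

**Adaptive action sets.** Before episode $k$, the agent is shown a *menu*, which is a nonempty set of available actions for each $(s,h)$. It chooses $\pi^k$, possibly at random, from the set $\Pi^k$ of deterministic policies that respect the menu. We define
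$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_{\pi\in\Pi^k}W^\pi-W^{\pi^k}\Big).$$

The episodes are split into $m$ known consecutive rounds, each of length $\lfloor K/m\rfloor$ or $\lceil K/m\rceil$. An *$m$-round rule* chooses all menus of a round at its start, using private randomness and the earlier menus, trajectories and scores.

An *instance* consists of the reward distributions and a rule. The two are chosen together, so the rule may depend on $R$. The minimax regret is
$$\mathfrak R_m=\sup_P\ \inf_{\text{algorithm}}\ \sup_{\text{instance}}\ \mathbb E[\mathrm{Regret}(K)].$$
Every $m$-round rule is a $K$-round rule, so $\mathfrak R_K\ge\mathfrak R_m$.

**Other notations.** We write $\mathrm{TV}$ for total variation distance. Let $Q_0$ be the $\mathrm{Binomial}(H,1/2)$ law and let $\zeta(y)=(4y-2H)/H$. Then $|\zeta|\le2$, $\mathbb E_{Q_0}\zeta=0$ and $\mathbb E_{Q_0}\zeta^2=4/H$. For $|\gamma|\le1/4$, define the distribution
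$$Q_\gamma(y)=Q_0(y)\,(1+\gamma\zeta(y)).$$
It approximates the law of a sum of nearly fair Bernoulli variables with total mean $H/2+\gamma$ (Lemma B.4).

## 4. Technical Overview

This section is informal. Section 5 and the appendices contain the proofs.

**Many search problems on one set of parameters.** Suppose that the agent chooses among $n\approx S$ disjoint paths, called rows, and that one row is better than the others by $\Delta$. The score has variance of order $H$, so finding that row takes about $Hn/\Delta^2$ episodes.

We want to pose a new problem of this kind in each round by rerouting the rows. This requires $mn$ routes, although the network has only $n\,\mathrm{polylog}(n)$ rewards. The routes are linearly dependent, and raising the value of one route changes the values of others. We call these changes *leakage*.

**Making the leakage small.** Let each route pass through $q$ rewarded cells. Adding $1/q$ to each cell of one route raises that route by $1$ and its neighbours by $1/q$. This is not enough, because the leakage must be polynomially small in $m$, and taking $q$ that large would lose more in $H$ than we gain.

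We therefore correct each neighbour through its other $q-1$ cells, then correct the neighbours of those, and so on. If the incidence graph is locally a tree, $g$ steps reduce the leakage to $(q-1)^{-g}$. The price is $n\ge(mq)^{2g}$. Balancing the two gives $\log m\approx\sqrt{\log S\log q}$.

**Hiding the leakage.** Small leakage is still informative when it is spread over many rows. To hide it, we give each row its own random baseline. At a change of round, the leakage moves that baseline from $x$ to $x+\delta$.

Let $F$ be the posterior density of the baseline. The environment keeps the row open with probability
$$(1-p)\,\frac{F(x+\delta)}{F(x)}.$$
Among rows that stay open, the shifted baseline again has density $F$. The probability of staying open is $1-p$ for every $\delta$. So neither the closures nor the later scores reveal the shift. The displayed quantity is a valid probability when $F$ varies slowly on the scale of $\delta$, and $p\approx1/m$ leaves most rows open to the end.

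**Recovering the dependence on $H$ and $A$.** We place many such blocks in series. They share one score, so their posteriors are coupled. We handle this by shifting one row at a time under the joint density of all open baselines. Finally, disjoint pairs of actions carry independent copies of the construction.

## 5. The Hard Instances

Throughout this section, $m\ge1$ and $q$ are integers such that
$$3\le q\le8m,\qquad \log(8m)\le\tfrac14\sqrt{\log S\,\log(q-1)},\qquad H\ge3q\log S,\qquad A\ge2,\qquad K\ge S^3AH^4. \tag{1}$$
The remaining parameters are listed in Appendix A. Sections 5.1–5.3 describe one copy of the construction, which uses two actions and $T$ episodes in each round.

### 5.1. Routes with Small Leakage

A *route* is a pair $(j,i)\in[m]\times[n]$, and a *cell* is a pair $(t,s)\in[q]\times[2n]$. Given maps $f_{j,t}:[n]\to[2n]$ and a function $w$ on cells, write
$$w[j,i]=\sum_{t=1}^q w(t,f_{j,t}(i)).$$

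**Lemma 5.1.** *Let $q\ge3$, $g\ge1$ and $n\ge(mq)^{2g}$. There are injective maps $f_{j,t}$, and for each route $e$ a function $w^e$ from cells to $[-1,1]$, such that*
$$w^e[e]=1\qquad\text{and}\qquad |w^e[e']|\le(q-1)^{-g}\quad\text{for all }e'\ne e.$$

The proof is in Appendix D.1. With our parameters, $(q-1)^{-g}\le(8m)^{-3}$.

### 5.2. Transitions, Menus and Rewards

**Transitions.** Let $n=2^\nu$. We use the states $[2n]\cong\{0,1\}^{\nu+1}$ and one idle state. All other states are unreachable. An episode passes through $B$ identical blocks, and any remaining steps are spent in the idle state. A block consists of the following steps.

1. At an entry state, one action leads to the idle state for the rest of the block. The other leads to the root of a binary tree.
2. The tree takes $\nu$ steps and ends in a state $i\in[n]$.
3. A *baseline step* leaves the state unchanged.
4. For $t=1,\dots,q$, there is a Beneš network of $2\nu+1$ steps (Lemma B.1), followed by the $t$-th *cell step*. A cell step leaves the state unchanged, except that the last one leaves the block.

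**Menus.** A *row* is a pair $\rho=(b,i)\in[B]\times[n]$. All rows start open, and a closed row is never reopened. The menu in round $j$ is determined by the open rows as follows.

- In the $t$-th network, each state has one available action. These actions send $f_{j,t-1}(i)$ to $f_{j,t}(i)$ for every $i$, where $f_{j,0}(i)=i$. This is possible by injectivity and Lemma B.1.
- In the tree, an action is available if it leads towards an open row.
- At the entry state, the tree is available if the block has an open row. Otherwise the idle path is available.
- Every remaining state has one fixed available action.

Choosing a policy thus amounts to choosing one open row in each block that has one.

**Rewards.** Draw independently
$$I_{b,j}\sim\mathrm{Unif}([n]),\qquad u_\rho\sim\mathrm{Unif}[-\Delta/4,\Delta/4],$$
and put $w_b=\Delta\sum_{j=1}^m w^{(j,I_{b,j})}$. All rewards are Bernoulli. In block $b$, the baseline step has mean $\frac12+u_{b,i}$ at state $i$, and the $t$-th cell step has mean $\frac12+w_b(t,s)$ at state $s\in[2n]$. All other means are $\frac12$.

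By Lemma 5.1, playing row $\rho=(b,i)$ in round $j$ adds to the mean score the amount
$$u_\rho+\xi_{\rho,j}+\Delta\,\mathbb I[i=I_{b,j}],\qquad |\xi_{\rho,j}|\le m\Delta(8m)^{-3}=\eta/2. \tag{2}$$
The leakage $\xi_{\rho,j}$ is a function of $I=(I_{b,j})$. Set $\xi_{\rho,0}=0$, and call $u_\rho+\xi_{\rho,j}$ the *baseline* of $\rho$ in round $j$.

### 5.3. The Availability Rule

Before each round, the environment inspects the rows one at a time in a fixed order. Inspecting a closed row does nothing. The *history* $z$ lists all inspection outcomes, chosen rows and scores so far. Let $N_\rho(z)$ be the number of episodes in which $\rho$ has been played.

**The reference experiment.** We first define an auxiliary experiment without leakage. It uses $I$ as above and independent baselines $v_\rho\sim\mathrm{Unif}[-\Delta/4,\Delta/4]$ that never change. In round $j$ the score has law $Q_\gamma$, where $\gamma$ is the sum of $v_{b,i}+\Delta\,\mathbb I[i=I_{b,j}]$ over the chosen rows.

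When an open row $\rho$ is inspected before round $j$, it stays open if and only if:

- $|v_\rho|\le a_j$, where $a_j=\Delta/4-j\eta$;
- $N_\rho(z)\le\bar N$;
- an independent coin with success probability $1-p$ succeeds.

**The actual rule.** Fix $I$, and consider the inspection of $\rho$ before round $j$. Let $F(z,x)$ be the joint density, in the reference experiment just before this inspection, of the history and the vector $x$ of baselines of the open rows. For histories in which $\rho$ is open, put
$$G(z,x)=(1-p)\,\mathbb I\big[|x_\rho|\le a_j,\ N_\rho(z)\le\bar N\big]\,F(z,x).$$

The actual rule maintains the current baselines $x$ of the open rows, starting from $x=u$. Let $\delta=\xi_{\rho,j}-\xi_{\rho,j-1}$, so that $|\delta|\le\eta$. Let $\mathbf 1_\rho$ be the coordinate vector of $\rho$. With probability
$$\min\left\{1,\ \frac{G(z,x+\delta\mathbf 1_\rho)}{F(z,x)}\right\}, \tag{3}$$
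the rule keeps $\rho$ open and replaces $x_\rho$ by $x_\rho+\delta$. Otherwise it closes $\rho$. We read (3) as zero when the denominator vanishes.

The agent enters $F$ only through the product of its choice probabilities along $z$, and this factor cancels in (3). We omit it when evaluating (3). Each $(I,u)$ then defines an $m$-round instance that does not depend on the agent.

We compare three experiments. The *actual* experiment uses Bernoulli rewards and the rule (3). The *linearized* experiment uses the same rule, but draws each score from $Q_\gamma$, where $H/2+\gamma$ is its actual mean. The third is the reference experiment. The following lemmas hold for every randomized agent.

**Lemma 5.2.** *The laws of $(I,\text{final history})$ in the linearized and reference experiments are within total variation distance $1/32$.*

**Lemma 5.3.** *The laws of $(I,\text{final history})$ in the actual and linearized experiments are within total variation distance $1/32$.*

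Let $Z$ count the pairs of a block $b$ and an episode, in some round $j$, for which row $(b,I_{b,j})$ is open but is not played. It is a function of $I$ and the history, and $0\le Z\le BmT$.

**Lemma 5.4.** *In the reference experiment, $\mathbb E[Z]\ge\frac{11}{16}BmT$.*

These lemmas are proved in Appendices D.2–D.4.

### 5.4. The Final Regret Bound

**Theorem 5.5.** *There is an absolute constant $C$ such that, for all $S,A,H$, all $K\ge2$ and all $m\in[K]$,*
$$\mathfrak R_m\le C\sqrt{mSAH^3K}\,\log^{3/2}(2SAHK).$$
*If (1) holds, then*
$$\mathfrak R_m\ge\frac{2^{-12}}{q\,\log S\,\log(SH)}\sqrt{mSAH^3K}.$$
*The lower bound holds with deterministic transitions and Bernoulli rewards.*

The upper bound is proved in Appendix C. Here we prove the lower bound.

**Regret of one copy.** By (3), every row that is open during a round has a baseline in $[-\Delta/4,\Delta/4]$. By (2), an open row $(b,I_{b,j})$ is then better than every other open row of its block by at least $\Delta/2$. Values add over blocks, so the regret is at least $\Delta Z/2$.

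Lemmas 5.2–5.4 give $\mathbb E[Z]\ge(\frac{11}{16}-\frac1{16})BmT$ in the actual experiment. The expected regret of one copy is therefore at least $\Delta BmT/4$.

**Combining the copies.** Take $M=\lfloor A/2\rfloor$ disjoint pairs of actions. Each pair has the transitions above and its own independent draw of $(I,u)$. In each round, every copy receives $T$ episodes in which only its actions are available. Its rule uses only its own history. Leftover episodes offer only the idle path.

This is an $m$-round rule. From the viewpoint of one copy, the agent and the other copies together form a randomized agent. So the preceding bound applies to each copy.

**Putting all together.** Averaged over instances, the regret is at least
$$\frac{M\Delta BmT}{4}=\frac{BmM\sqrt{HnT}}{32\iota}\ge\frac{B}{32\iota}\sqrt{\frac{mSAHK}{48}},$$
where we used $T\ge K/(2mM)$, $n\ge S/8$ and $M\ge A/3$. Now substitute $B\ge H/(6q\log S)$ and $\iota\le3\log(SH)$, and note that $32\cdot18\cdot\sqrt{48}<2^{12}$. Some instance has at least the average regret. ∎

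Taking $q=3$ gives the first part of Theorem 1.1. A larger $q$ gives the second part.

**Corollary 5.6.** *There is an absolute constant $S_0$ such that, for $S\ge S_0$, $A\ge2$, $H\ge\log^2S$ and $K\ge S^3AH^4$,*
$$\mathfrak R_K\ge\frac{2^{0.001\sqrt{\log S\,\log\min\{S,H\}}}}{\log(SH)}\sqrt{SAH^3K}.$$

*Proof.* Put
$$s=\log S,\qquad h=\log\min\{S,H\},\qquad \alpha'=\lceil h/5000\rceil,\qquad \alpha=\lfloor\sqrt{\alpha's}/4\rfloor,$$
and take $q=2^{\alpha'}+1$ and $m=2^{\alpha-3}$.

For large $S$ we have $\alpha'\le s/2500$. Hence $\alpha\ge12\alpha'$ and $3\le q\le8m$. Also $3qs\le9H^{1/5000}\sqrt H\le H$. So (1) holds.

Since $\alpha\ge\sqrt{sh}/300$ for large $S$, we have
$$\frac{2^{-12}\sqrt m}{qs}\ge2^{\,5\alpha/12-15-\log s}\ge2^{\alpha/3}\ge2^{0.001\sqrt{sh}}.$$
The claim follows from Theorem 5.5 and $\mathfrak R_K\ge\mathfrak R_m$. ∎

## 6. Conclusion

For a known kernel, the rate of Zhang et al. (2025) extends to obliviously changing action sets. It does not extend to action sets that react to past scores. In the range of Theorem 1.1, $m$ rounds of adaptivity cost a factor $\sqrt m$ up to logarithms, whereas the per-step bound does not depend on $m$.

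We have not determined the rate under full adaptivity. In particular, we do not know whether its dependence on $S$ is $S^{1/2+o(1)}$ for polylogarithmic horizons. Our construction also does not address an environment that controls only the initial state.

## A. Parameter Settings

Under (1), set
$$\nu=\lfloor\log S\rfloor-2,\qquad n=2^\nu,\qquad g=\left\lceil\frac{3\log(8m)}{\log(q-1)}\right\rceil,\qquad B=\left\lfloor\frac{H}{\nu+2+2q(\nu+1)}\right\rfloor,$$
$$M=\lfloor A/2\rfloor,\qquad T=\left\lfloor\frac K{mM}\right\rfloor,\qquad \iota=\ln(100S^2H),\qquad \Delta=\frac1{8\iota}\sqrt{\frac{Hn}T},$$
$$\eta=\frac{\Delta}{256m^2},\qquad p=\frac1{16m},\qquad \bar N=\frac{16mT}n,\qquad \lambda=\frac\iota p.$$

**Size of the network.** We have $S/8\le n\le S/4$. Write $\alpha=\log(8m)$ and $\alpha'=\log(q-1)\le\alpha$. Then $3\le g\le4\alpha/\alpha'$ and $\log(mq)\le2\alpha-3$. By (1),
$$2g\log(mq)\le16\alpha^2/\alpha'-18\le\log S-18\le\log n.$$
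Hence $n\ge(mq)^{2g}\ge(3m)^6$, and Lemma 5.1 applies.

The denominator in the definition of $B$ is the length of a block. It is at most $3q\log S\le H$, so $B\ge H/(6q\log S)$.

**Size of the perturbations.** From $K\ge S^3AH^4$ and $n\ge m^6$, we get $T\ge H^4m^5n^2$ and $T\ge K/(2mM)$. Also $4\le\iota\le3\log(SH)$. Substitution gives
$$Hm\Delta\le\frac1{32},\qquad 8\lambda\eta\le1,\qquad \frac{32\lambda^2\eta^2\bar N}{H}=\frac1{32m}. \tag{4}$$
Every reward mean is within $m\Delta$ of $1/2$, so the rewards are valid. Every index $\gamma$ used in the proofs satisfies $|\gamma|\le2Hm\Delta\le1/4$.

## B. Technical Lemmas

**Lemma B.1** (Beneš, 1964). *Consider $2k-1$ steps on the state set $\{0,1\}^k$, where step $t$ either keeps the state or flips its bit number $\min\{t,2k-t\}$. For every permutation $\sigma$ of $\{0,1\}^k$, there are paths from each $x$ to $\sigma(x)$, no two of which occupy the same state at the same time.*

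**Lemma B.2** (Abbasi-Yadkori et al., 2011, Lemma 11). *Let $\phi_1,\dots,\phi_N\in\mathbb R^d$ satisfy $\|\phi_k\|_2^2\le H$, and let $\Lambda_k=d^{-1}\mathbf I+\sum_{k'<k}\phi_{k'}\phi_{k'}^\top$. Then*
$$\sum_{k=1}^N\min\{1,\|\phi_k\|^2_{\Lambda_k^{-1}}\}\le2d\ln(1+NH).$$

**Lemma B.3.** *Let $|\gamma|,|\gamma'|\le1/4$ and $\delta=\gamma-\gamma'$. Then $\mathrm{KL}(Q_\gamma\|Q_{\gamma'})\le8\delta^2/H$. If $\lambda\ge1$ and $8\lambda|\delta|\le1$, then also*
$$\mathbb E_{Q_\gamma}\big[(Q_\gamma/Q_{\gamma'})^\lambda\big]\le\exp(32\lambda^2\delta^2/H).$$

*Proof.* Write $Q_\gamma/Q_{\gamma'}=1+X$, where $X=\delta\zeta/(1+\gamma'\zeta)$. Since $1+\gamma'\zeta\ge1/2$, under $Q_{\gamma'}$ we have
$$\mathbb EX=0,\qquad |X|\le4|\delta|,\qquad \mathbb EX^2\le8\delta^2/H.$$
The first claim follows because KL divergence is at most $\chi^2$ divergence.

The moment in the second claim equals $\mathbb E_{Q_{\gamma'}}(1+X)^{\lambda+1}$. Since $|(\lambda+1)X|\le1$,
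$$(1+X)^{\lambda+1}\le\exp((\lambda+1)X)\le1+(\lambda+1)X+4\lambda^2X^2.$$
Taking expectations finishes the proof. ∎

**Lemma B.4.** *Let $Y$ be a sum of independent Bernoulli variables with means $\frac12+\theta_h$, $h\in[H]$. Suppose that $4\|\theta\|_2^2\le1$ and that $\gamma=\sum_h\theta_h$ satisfies $|\gamma|\le1/4$. Then $\mathrm{KL}(\mathrm{Law}(Y)\|Q_\gamma)\le32\|\theta\|_2^4$.*

*Proof.* Encode the variables as signs $\sigma_h$. Their density with respect to uniform signs is
$$\prod_h(1+2\theta_h\sigma_h)=1+2\sum_h\theta_h\sigma_h+D,$$
where $D$ collects the terms of degree at least two. All expectations below are under uniform signs. By orthogonality,
$$\mathbb ED^2=\prod_h(1+4\theta_h^2)-1-4\|\theta\|_2^2\le16\|\theta\|_2^4.$$
By symmetry, $2\,\mathbb E[\sigma_h\mid Y]=\zeta(Y)$. So the law of $Y$ has density $1+\gamma\zeta+\mathbb E[D\mid Y]$ with respect to $Q_0$. Its $\chi^2$ divergence from $Q_\gamma$ is at most $2\,\mathbb E[\mathbb E[D\mid Y]^2]\le2\,\mathbb ED^2$. ∎

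## C. The Upper Bounds

Let $d=SAH$.

### C.1. Trajectory Feedback

Set $L=\lceil\log K\rceil$, $\epsilon_\ell=2^{-\ell}H$ and $\beta=1+H\sqrt{2\ln(2SAHK)}$. The algorithm keeps one data set $\mathcal D_\ell$ of pairs $(\tau,Y)$ for each level $\ell\in[L]$. Define
$$\Lambda_\ell=d^{-1}\mathbf I+\sum_{\mathcal D_\ell}\phi_\tau\phi_\tau^\top,\qquad \hat R_\ell=\Lambda_\ell^{-1}\sum_{\mathcal D_\ell}Y\phi_\tau,$$
$$\hat W_\ell(\pi)=\mathbb E_\pi\big[\mathrm{clip}_{[0,H]}(\phi_\tau^\top\hat R_\ell)\big],\qquad U_\ell(\pi)=\mathbb E_\pi\big[\min\{H,\beta\|\phi_\tau\|_{\Lambda_\ell^{-1}}\}\big].$$

**Algorithm 1.** Empty all data sets at the start of every round. In episode $k$:

1. Set $\Pi\leftarrow\Pi^k$.
2. For $\ell=1,\dots,L$:
   - If some $\pi\in\Pi$ has $U_\ell(\pi)>\epsilon_\ell$, play the first such policy in a fixed order, add $(\tau,Y)$ to $\mathcal D_\ell$, and end the episode.
   - Otherwise keep only those $\pi\in\Pi$ with $\hat W_\ell(\pi)\ge\max_{\pi'\in\Pi}\hat W_\ell(\pi')-2\epsilon_\ell$.
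3. If no policy has been played, play any $\pi\in\Pi$ and discard the observation.

*Proof of the upper bound in Theorem 5.5.*

**Confidence intervals.** Condition on everything up to the start of a round, including the menus of that round. Give each episode an independent seed for its transitions. Give each pair of an episode and a level an independent table of rewards, which is used if the episode is stored at that level. This does not change the law of the process.

Whether an episode is stored at level $\ell$, and which policy it then plays, depend only on its menu, the stored trajectories at levels at most $\ell$, and the scores at levels below $\ell$. By induction over episodes, the trajectories stored at level $\ell$ and their episode indices are functions of the seeds and of the tables of lower levels. Conditionally on these, the errors $Y-\phi_\tau^\top R$ in $\mathcal D_\ell$ are independent, centred and subgaussian with variance proxy $H/4$.

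For a fixed $\tau$, the quantity $\phi_\tau^\top(\hat R_\ell-R)$ is a weighted sum of these errors plus a ridge bias. The squared weights sum to at most $\|\phi_\tau\|^2_{\Lambda_\ell^{-1}}$. The bias is at most $d^{-1/2}\|R\|_2\|\phi_\tau\|_{\Lambda_\ell^{-1}}\le\|\phi_\tau\|_{\Lambda_\ell^{-1}}$. Hence
$$|\phi_\tau^\top(\hat R_\ell-R)|\le\beta\|\phi_\tau\|_{\Lambda_\ell^{-1}}$$
fails with probability at most $2(2SAHK)^{-4H}$.

Following Zhang et al. (2025), take a union bound over the $(SA)^H$ trajectories, and also over episodes and levels. With probability at least $1-1/(HK)$, we have $|\hat W_\ell(\pi)-W^\pi|\le U_\ell(\pi)$ for all $\pi$ and $\ell$ at all times.

**Summing the regret.** On this event, a best policy of $\Pi^k$ is never removed, and every policy that passes level $\ell$ is $4\epsilon_\ell$-optimal. An episode stored at level $\ell$ therefore has regret at most $8\epsilon_\ell\le8U_\ell(\pi^k)$. A discarded episode has regret at most $4H/K$.

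Since $\beta\ge H$, the width $U_\ell(\pi^k)$ is at most $\beta$ times the conditional expectation of $\min\{1,\|\phi_{\tau^k}\|_{\Lambda_\ell^{-1}}\}$. Apply Lemma B.2 to each of the $mL$ data sets, and then the Cauchy–Schwarz inequality. This gives
$$\mathbb E[\mathrm{Regret}(K)]\le1+4H+8\beta\sqrt{2KmLd\ln(1+KH)},$$
which is the claimed bound. ∎

### C.2. Per-Step Feedback

We record the standard argument for comparison.

**Lemma C.1.** *If the kernel is known and the individual rewards are observed, expected regret $\tilde O(\sqrt{SAH^2K})$ is attainable against every fully adaptive rule.*

*Proof.* Let $\iota'=\ln(2dK^2H)$. For a triple with $N\ge1$ samples, use the index $\min\{1,\text{empirical mean}+\sqrt{\iota'/(2N)}\}$. Use the index $1$ if $N=0$. Play a policy in $\Pi^k$ that maximizes the expected sum of indices.

Apply Hoeffding's inequality to the first $N$ samples of each triple, for each $N\le K$. With probability at least $1-1/(HK)$, every index is always at least the true mean and exceeds it by at most $\sqrt{2\iota'/\max\{N,1\}}$.

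By optimism, the expected regret is at most $1$ plus the expected sum of these widths over the $KH$ visits. By the Cauchy–Schwarz inequality over the $d$ triples, that sum is $O(\sqrt{\iota'dKH})$. ∎

## D. Missing Proofs

### D.1. Proof of Lemma 5.1

**A graph without short cycles.** We build a bipartite graph between routes and cells, one edge at a time. For each route $e=(j,i)$ and each $t\in[q]$, join $e$ to a cell $(t,s)$ that satisfies two conditions:

- it is not yet joined to a route of round $j$;
- its current distance from $e$ exceeds $4g-1$.

Then set $f_{j,t}(i)=s$.

Routes have degree at most $q$, and cells have degree at most $m$. The number of cells within distance $4g-1$ of $e$ is therefore at most
$$q\sum_{k=0}^{2g-1}\big((m-1)(q-1)\big)^k\le q(mq)^{2g-1}\le n.$$
The first condition excludes at most $n-1$ of the $2n$ candidates, so a valid cell always exists.

The maps $f_{j,t}$ are injective by the first condition. By the second, the graph has no cycle of length at most $4g$.

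**The tree vector.** Fix a route $e$. Give a cell at distance $2k+1$ from $e$ the value
$$w^e=\frac1q\Big(-\frac1{q-1}\Big)^k\qquad(0\le k\le g-1),$$
and give all other cells the value $0$. Then $w^e[e]=1$.

Let $e'$ be a route at distance $2k$ from $e$, where $1\le k\le g$. It has exactly one neighbour at distance $2k-1$ from $e$, because two would create a cycle of length at most $4k$. Its other $q-1$ neighbours are at distance $2k+1$.

If $k<g$, the values of these neighbours cancel and $w^e[e']=0$. If $k=g$, then $|w^e[e']|=q^{-1}(q-1)^{-(g-1)}\le(q-1)^{-g}$. All remaining routes meet only cells of value zero. ∎

### D.2. Proof of Lemma 5.2

Condition on $I$. In both experiments, the history together with the current baselines of the open rows is a Markov chain. The two chains have the same initial law. By (2), they have the same transition kernel at each episode. They differ only at inspections.

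At one inspection, let $\mathsf K$ be the reference kernel, $\mathsf K'$ the kernel defined by (3), and $F$ the reference law just before the inspection. Markov kernels do not increase total variation distance. By the triangle inequality, the distance between the final laws is at most the sum of $\mathrm{TV}(F\mathsf K,F\mathsf K')$ over all inspections.

**One inspection.** Consider row $\rho$ before round $j$. Only histories in which $\rho$ is open contribute, and the sums below range over these.

Under $\mathsf K$, the part of the law in which $\rho$ stays open has density $G$. Under $\mathsf K'$, after the shift, it has density
$$G'(z,x)=\min\{F(z,x-\delta\mathbf 1_\rho),\,G(z,x)\}\le G(z,x).$$

If $\rho$ is closed, its coordinate is deleted. By translation invariance, the two resulting densities are $\int(F-G)\,dx_\rho$ and $\int(F-G')\,dx_\rho$. The open and closed parts thus differ by the same mass, and
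$$\mathrm{TV}(F\mathsf K,F\mathsf K')=\sum_z\int\big(G(z,x)-F(z,x-\delta\mathbf 1_\rho)\big)_+\,dx. \tag{5}$$

**Reduction to a likelihood ratio.** Let $\bar F(z,v)$ be the reference density of the history and of all baselines, including those of closed rows. Then $F$ is a marginal of $\bar F$. Let $E$ be the event that $\rho$ is open, $|v_\rho|\le a_j$ and $N_\rho(z)\le\bar N$. The positive part of an integral is at most the integral of the positive part, so (5) is at most
$$\sum_z\int\big((1-p)\,\mathbb I[E]\,\bar F(z,v)-\bar F(z,v-\delta\mathbf 1_\rho)\big)_+\,dv. \tag{6}$$

The density $\bar F$ is the product of the prior density, the agent's choice probabilities, the inspection probabilities and the score probabilities.

On $E$, both $|v_\rho|$ and $|v_\rho-\delta|$ are at most $a_{j-1}$. The shift therefore changes neither the prior density nor the probabilities of the earlier inspections of $\rho$. Given $z$, the agent's probabilities and the inspections of other rows do not involve $v_\rho$. Only the score probabilities change. So on $E$,
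$$\bar F(z,v-\delta\mathbf 1_\rho)=\frac{\bar F(z,v)}{\mathcal L},\qquad \mathcal L=\prod_{k:\ \rho\text{ played in }k}\frac{Q_{\gamma_k}(Y^k)}{Q_{\gamma_k-\delta}(Y^k)},$$
where $Q_{\gamma_k}$ is the score law in episode $k$ under $(I,v)$.

The integrand in (6) is at most $\bar F(z,v)$. It vanishes unless $E$ holds and $\mathcal L>1/(1-p)\ge\exp(p)$. Therefore
$$\mathrm{TV}(F\mathsf K,F\mathsf K')\le\Pr\big[\ln\mathcal L>p,\ N_\rho\le\bar N\big],$$
where the probability is in the reference experiment.

**The tail bound.** Condition also on $v$. By Lemma B.3 and (4), the quantity $\mathcal L^\lambda\exp(-32\lambda^2\eta^2N_\rho/H)$, evaluated along the growing history, is a nonnegative supermartingale that starts at $1$. Markov's inequality and (4) give
$$\Pr\big[\ln\mathcal L>p,\ N_\rho\le\bar N\big]\le\exp\Big(-\lambda p+\frac{32\lambda^2\eta^2\bar N}H\Big)\le\exp(1-\iota).$$

There are $Bnm\le S^2H$ inspections, so the total distance is at most $\exp(1)/100<1/32$. Averaging over $I$ completes the proof. ∎

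### D.3. Proof of Lemma 5.3

Condition on $(I,u)$. The two experiments have the same agent and the same availability rule. They differ only in the law of each score.

Along any trajectory, the deviations $\theta_h$ of the reward means from $1/2$ satisfy $|\theta_h|\le m\Delta$. By (4), Lemma B.4 applies. The chain rule bounds the KL divergence between the two histories by
$$mT\cdot32H^2m^4\Delta^4\le2^{-15}\,\frac{H^4m^5n^2}{T}\le2^{-15},$$
where we used $8\iota\ge32$. Pinsker's inequality gives a total variation distance of at most $2^{-8}$. Average over $(I,u)$. ∎

### D.4. Proof of Lemma 5.4

Fix a block $b$ and a round $j$.

**The good row is usually open.** In the reference experiment, $I_{b,j}$ has no effect before the first episode of round $j$. It is therefore independent of the set of rows that are open in that round. So the probability that $(b,I_{b,j})$ is closed equals the expected fraction of closed rows in block $b$.

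A row can be closed for only three reasons.

- Its baseline exceeds $a_m$ in absolute value. This has probability $4m\eta/\Delta\le1/16$.
- It is played more than $\bar N$ times. This holds for at most $mT/\bar N=n/16$ rows of the block.
- One of its $m$ coins fails. This has probability at most $mp=1/16$.

Thus $(b,I_{b,j})$ is open with probability at least $13/16$.

**The good row is rarely played.** Let $X_i$ be the number of plays of $(b,i)$ in round $j$. Let $\mathbb P_i$ be the joint law of $v$, the other entries of $I$, and the history through round $j$, given $I_{b,j}=i$. Let $\mathbb P_0$ be the corresponding law when the bonus $\Delta$ is removed from block $b$ in round $j$.

Lemma B.3 and the chain rule give $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le8\Delta^2\,\mathbb E_0[X_i]/H$. By Pinsker's inequality,
$$\mathbb E_i[X_i]\le\mathbb E_0[X_i]+2T\Delta\sqrt{\mathbb E_0[X_i]/H}.$$
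Since $\sum_iX_i\le T$, averaging over $i$ and using concavity gives
$$\frac1n\sum_{i=1}^n\mathbb E_i[X_i]\le\frac Tn+2T\Delta\sqrt{\frac{T}{nH}}=\frac Tn+\frac T{4\iota}\le\frac T8.$$

The pair $(b,j)$ therefore contributes at least $\frac{13}{16}T-\frac18T=\frac{11}{16}T$ to $\mathbb E[Z]$. Summing over the $Bm$ pairs proves the lemma. ∎
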